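# On the relative strength of intersection cuts with few facets arising from many tableau constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Awate, Cornuéjols, Guenin and Tunçel showed that triangle cuts approximate the integer hull of the two-row continuous model within a factor of 1.5. With $n$ rows, the counterparts of triangles are the lattice-free polyhedra with at most $2^{n-1}+1$ facets. Fewer facets give no finite factor, and for this number the bound of Averkov, Basu and Paat grows at least linearly in $n$. We prove that every intersection cut is implied, up to a factor $3+o(1)$ as $n\to\infty$, by a *single* cut from such a polyhedron. For single cuts this is sharp: no factor below 3 is possible for any $n\ge3$. With $\theta2^n$ facets, for fixed $\frac12<\theta<1$, the best single-cut factor tends to 2. For the closure with $2^{n-1}+1$ facets, the factor lies between $\frac32-\frac2{n-1}$ and $3+o(1)$.

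## 1 Introduction

Our subject is the system
$$x=f+\sum_{j=1}^k r^js_j,\qquad x\in\mathbb Z^n,\quad s\in\mathbb R^k_+,\tag{1}$$
where $f\in\mathbb Q^n\setminus\mathbb Z^n$ and $\Gamma=r^1,\dots,r^k$ is a list of nonzero rational vectors. It is obtained by relaxing $n$ rows of a simplex tableau. Let $\mathrm R(f;\Gamma)$ be the convex hull of the feasible vectors $s$. We assume throughout that it is nonempty.

For $n=2$, Basu et al. [7] proved that triangle cuts approximate $\mathrm R(f;\Gamma)$ within a factor 2. Awate et al. [4] lowered the factor to 1.5, and Averkov, Basu and Paat [3] obtained a dimension-dependent factor for general $n$. Our aim is to extend the theorem of [4] to any number of rows with a constant factor, and to find the asymptotically best constant when each cut is replaced by one simpler cut.

### 1.1 Classifying cuts by the number of facets

A set $L\subseteq\mathbb R^n$ is *lattice-free* if it is closed, convex and full-dimensional, and has no integer point in its interior. For $f\in\operatorname{int}L$, let $\psi_L$ be the gauge of $L-f$. The *intersection cut* of $L$ is $\sum_j\psi_L(r^j)s_j\ge1$ [5]. Together with $s\ge0$, these cuts describe $\mathrm R(f;\Gamma)$ [9].

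Every lattice-free set lies in a maximal one. A maximal one is a polyhedron with at most $2^n$ facets, and with at most $2^{n-1}$ facets if it is unbounded [13, 2]. As in [3], let $\mathcal L^n_m$ be the family of lattice-free polyhedra in $\mathbb R^n$, maximal or not, with at most $m$ facets. Its *closure* $\mathcal L^n_m(f;\Gamma)$ consists of the vectors $s\ge0$ satisfying the cuts of all members that have $f$ in their interior.

### 1.2 Comparing families of cuts

The measure of strength used in [4] is
$$\rho(n,m):=\inf\{\alpha\ge1:\ \mathcal L^n_m(f;\Gamma)\subseteq\tfrac1\alpha\mathrm R(f;\Gamma)\text{ for all }f,\Gamma\}.$$
We also use a more demanding one. Let $\sigma(n,m)$ be the infimum of the $\alpha\ge1$ such that, for every lattice-free $L\subseteq\mathbb R^n$ and every $f\in\operatorname{int}L$, some $B\in\mathcal L^n_m$ contains
$$K=f+\tfrac1\alpha(L-f).\tag{2}$$
This inclusion says that $\psi_B\le\alpha\psi_L$. The one cut of $B$ then implies $\sum_j\psi_L(r^j)s_j\ge1/\alpha$, whatever $\Gamma$ is. Consequently
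$$\rho(n,m)\le\sigma(n,m).\tag{3}$$

The main theorem of [4] gives $\rho(2,3)\le1.5$. For general $n$, the best result we know of is [3, Theorem 2], which is stated for real data. It says that the closure factor is infinite for $m\le2^{n-1}$, and at most $4\,\mathrm{Flt}(n)$ for $m>2^{n-1}$. Here $\mathrm{Flt}(n)$ is the supremum of the lattice widths of lattice-free sets in $\mathbb R^n$. Since $\mathrm{Flt}(n)\ge n$, no flatness estimate can make that bound sublinear.

### 1.3 The main results

**Theorem 1.1.** *For every $\epsilon>0$ and all sufficiently large $n$, $\sigma(n,2^{n-1}+1)\le3+\epsilon$.*

**Theorem 1.2.** *For every $\theta\in(\frac12,1)$, every $\epsilon>0$ and all sufficiently large $n$, $\sigma(n,\lfloor\theta2^n\rfloor)\le2+\epsilon$.*

Neither constant can be lowered.

**Theorem 1.3.** *(1) $\sigma(n,2^{n-1}+1)\ge3$ for all $n\ge3$. (2) For every fixed $\theta\in(\frac12,1)$, $\liminf_n\sigma(n,\lfloor\theta2^n\rfloor)\ge2$.*

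For closures, no bound below the constant 1.5 of [4] holds in all dimensions.

**Theorem 1.4.** *For all $n\ge3$, $\rho(n,2^{n-1}+1)\ge\frac32-\frac2{n-1}$.*

| $m$ | $\le2^{n-1}$ | $2^{n-1}+1$ | $\lfloor\theta2^n\rfloor$ | $\ge2^n$ |
|---|---|---|---|---|
| $\sigma(n,m)$ | $+\infty$ | $3+o(1)$ | $2+o(1)$ | $1$ |
| $\rho(n,m)$ | $+\infty$ | between $1.5-o(1)$ and $3+o(1)$ | at most $2+o(1)$ | $1$ |

Table 1: Approximation factors as $n\to\infty$, with $\theta\in(\frac12,1)$ fixed.

The outer columns of Table 1 are known [3, 13]. The inner ones follow from Theorems 1.1–1.4 and (3). Using [3] for the finitely many small dimensions, we also see that $\rho(n,2^{n-1}+1)$ is bounded by an absolute constant.

### 1.4 Organization of the paper

Section 2 shows that a polytope $K$ which cannot be enclosed using few facets is surrounded by many integer points, of which each facet of $K$ cuts off very few. Section 3 forms averages of these points that lie almost inside $K$ and have prescribed fractional parts. This bounds the covering radius of $K$, and leads to Theorem 1.2 in Section 4 and Theorem 1.1 in Section 5. Section 6 contains the examples for Theorems 1.3 and 1.4.

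## 2 Few facets or many integer points

A *parity class* is a coset of $2\mathbb Z^d$ in $\mathbb Z^d$, and $[x]$ denotes the class of $x$. A set $A\subset\mathbb Z^d$ is *parity-distinct* if it has at most one point in each class. We say that $A$ is *scattered around* a polytope $K\subset\mathbb R^d$ if

- $A$ is parity-distinct,
- $A\subseteq c+3(K-c)$ for some $c\in K$, and
- each facet inequality of $K$ is violated by at most $d^7$ points of $A$.

**Proposition 2.1.** *Fix $\theta\in(0,1)$ and let $d$ be large. Let $K\subset\mathbb R^d$ be a lattice-free polytope with at most $2^{d+1}$ facets. Then $K$ lies in a lattice-free polyhedron with at most $(\theta+\frac1d)2^d$ facets, or some set of at least $\theta2^d$ points is scattered around $K$.*

We need two tools. The first is the parity argument of Doignon, Bell and Scarf [10, 8, 15].

**Lemma 2.2.** *Let $K=\{x:a_i\cdot x\le b_i,\ i\in[m]\}$ be lattice-free, and let $Q\supseteq K$ be a polytope whose interior integer points lie in $h$ parity classes. Then adding at most $h$ inequalities of $K$ makes $Q$ lattice-free.*

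*Proof.* Let $Z=\mathbb Z^d\cap\operatorname{int}Q$. Choose a minimal $I\subseteq[m]$ such that each $z\in Z$ has $a_i\cdot z\ge b_i$ for some $i\in I$. Increase the $b_i$, $i\in I$, one after another, as far as this property allows. They stay finite, by minimality. Now each $i\in I$ has a point $z^i\in Z$ with $a_i\cdot z^i=b_i$ and $a_j\cdot z^i<b_j$ for $j\in I\setminus\{i\}$. If two of these points had the same class, their midpoint would lie in $Z$ and satisfy all these inequalities strictly. So $|I|\le h$. ∎

The second is a case of a theorem of Naszódi [14, Theorem 1.2]: a convex body $D\subset\mathbb R^d$ with centroid $0$ admits a polytope $P$ with $O(d^2(3/2)^d)$ vertices and $\frac13D\subseteq P\subseteq D$. Let $c$ be the Santaló point of $K$, so that the polar of $K-c$ has centroid $0$. By polarity there is a polytope $Q_0$ with $O(d^2(3/2)^d)$ facets and
$$K\subseteq Q_0\subseteq c+3(K-c).$$

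*Proof of Proposition 2.1.* Write $K=\{x:a_i\cdot x\le b_i,\ i\in[m]\}$. Put $Z=Q_0\cap\mathbb Z^d$ and $H_i=\{z\in Z:a_i\cdot z\ge b_i\}$. Consider the linear program
$$V=\max\Big\{\sum_{z\in Z}\nu_z:\ \nu\ge0,\ \sum_{z\in H_i}\nu_z\le d^6\ (i\in[m]),\ \sum_{z\in Z\cap C}\nu_z\le1\ (C\text{ a parity class})\Big\}.$$

**Case 1: $V\ge(\theta+d^{-2})2^d$.** Independently in each class, select at most one point, taking $z$ with probability $\nu_z$. The size of the resulting set $A$ has mean $V$ and variance at most $2^d$. So $|A|\ge\theta2^d$ with probability $1-o(1)$. By Chernoff's bound, $\Pr(|A\cap H_i|\ge2d^6)\le e^{-d^6/3}$ for each $i$. Some outcome is therefore large enough and scattered around $K$.

**Case 2: $V<(\theta+d^{-2})2^d$.** Duality gives $x,y\ge0$ with
$$d^6\sum_ix_i+\sum_Cy_C=V,\qquad\sum_{i:z\in H_i}x_i+y_{[z]}\ge1\quad(z\in Z).$$
Call $C$ *exceptional* if $y_C\ge1-d^{-2}$. At most $(\theta+O(d^{-2}))2^d$ classes are exceptional.

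Keep inequality $i$ with probability $\min\{1,2d^4x_i\}$, independently. With probability at least $\frac12$, at most $4d^{-2}2^d$ inequalities are kept. A point $z\in Z$ of a non-exceptional class avoids all kept sets $H_i$ with probability at most $e^{-2d^2}$. This event depends only on $\{i:z\in H_i\}$. Counting the cells of a hyperplane arrangement shows that there are at most $(m+1)^d\le2^{d(d+2)}$ such index sets. So with probability $1-o(1)$ none of these events occurs.

Fix an outcome with both properties, and add the kept inequalities to $Q_0$. All interior integer points of the new polytope lie in exceptional classes. By Lemma 2.2, $K$ lies in a lattice-free polytope with at most $(\theta+O(d^{-2}))2^d$ facets. ∎

## 3 Averages with prescribed fractional parts

A parity-distinct set $A\subset\mathbb Z^d$ is *$w$-rich* if $|A|\ge2^{d-2}$ and, for each parity class, at least $d^{-2}2^{-d}|A|^w$ tuples of $A^w$ have their sum in that class.

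**Proposition 3.1.** *Fix $w\in\{2,3\}$ and an integer $J\ge1$, and let $d$ be large. Let $A\subset\mathbb Z^d$ be $w$-rich, and let $H_1,\dots,H_m\subseteq A$ with $m\le2^{d+1}$ and $|H_i|\le d^8$. Put $\omega=w-(w-1)2^{-J}$. For every $b\in\mathbb Z^d$ there are weights $\lambda_z\in4^{-J}\mathbb Z_+$ with*
$$\sum_{z\in A}\lambda_z=\omega,\qquad\sum_{z\in A}\lambda_zz\in2^{-J}b+\mathbb Z^d,\qquad\sum_{z\in H_i}\lambda_z\le4\cdot2^{-J}\quad(i\in[m]).$$

**Remark 3.2.** *Suppose that $A$ is scattered around $K$, and that $H_i$ consists of its points violating the $i$th facet inequality. Put $t_w=w+8\cdot2^{-J}$. If $\lambda\ge0$ satisfies the first and third conditions above, then $\sum\lambda_zz\in\omega c+t_w(K-c)$. This translate of $t_wK$ does not depend on $b$.*

*Proof.* Write the inequality as $a\cdot(x-c)\le\beta$. We have $a\cdot(z-c)\le\beta$ on $A\setminus H_i$ and $a\cdot(z-c)\le3\beta$ on $H_i$. Sum with weights $\lambda_z$. ∎

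The proof of Proposition 3.1 uses the asymmetric Balog–Szemerédi–Gowers theorem of Tao and Vu [16, Theorem 2.35 and Corollary 2.36], in the following form.

**Theorem 3.3.** *For each $\kappa>0$ there is a constant $C$ with the following property. Let $A,B$ be finite nonempty subsets of an abelian group with $|A|\le N|B|$, where $N\ge10$. Suppose that $a+b=a'+b'$ has at least $2\beta|A||B|^2$ solutions with $a,a'\in A$ and $b,b'\in B$, where $0<\beta\le1$. Put $M=C\beta^{-C}N^\kappa$. Then there are $A'\subseteq A$ and $B'\subseteq B$ with $|A'|\ge|A|/M$, $|B'|\ge|B|/M$ and $|A'+B'+B'|\le M|A|$.*

**Lemma 3.4.** *For each $\eta>0$ there is $\gamma>0$ such that the following holds for large $d$. Let $A\subset\mathbb Z^d$ be parity-distinct with $|A|\ge2^{d-2}$, and let $S$ be a set of at most $2^d$ residues modulo 4. Then the vectors $x\in\mathbb Z^d$ with $x+z\in S\pmod4$ for at least $2^{-\gamma d}|A|$ points $z\in A$ meet at most $2^{\eta d}$ parity classes.*

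*Proof.* Work in $(\mathbb Z/4)^d$, and let $B$ be a nonempty parity-distinct set of such vectors. By Cauchy–Schwarz, $a+b=a'+b'$ has at least
$$(2^{-\gamma d}|A||B|)^2/2^d\ge2^{-2\gamma d-2}|A||B|^2$$
solutions. Apply Theorem 3.3 with $N=2^d$, $\kappa=\eta/6$ and $\beta=2^{-2\gamma d-3}$. The map $(a,b)\mapsto a+2b$ is injective on $A'\times B'$: the value modulo 2 determines $a$, and then $2b$ determines $b$. Hence $|A||B|/M^2\le M|A|$. So $|B|\le M^3$, which is at most $2^{\eta d}$ for small $\gamma$ and large $d$. ∎

*Proof of Proposition 3.1.* The construction is random. Call a quantity *negligible* if, for large $d$, it is at most $2^{-\gamma d}$ with $\gamma>0$ depending only on $w$ and $J$. For random variables $U,V$ let
$$\mathrm{gs}(V\mid U)=\max_\phi\Pr(V=\phi(U))$$
be the best chance of guessing $V$ from $U$. We say that $V$ is *hidden from* $U$ if this is negligible. We use two facts.

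**(F1)** A list of at most $T$ values determined by $U$ contains $V$ with probability at most $T\,\mathrm{gs}(V\mid U)$. The list may also depend on a variable that is conditionally independent of $V$ given $U$.

**(F2)** Suppose that $\Pr(z=a)\le16d^22^{-d}$ for all $a$, that $V$ takes at most $2^d$ values, and that $E$ is an event with $\Pr(E,\ V=\phi(z))\le p$ for all $\phi$. Then $\Pr(E,\ z=\phi(V))\le4d\sqrt p$ for all $\phi$.

The first is a union bound. For the second, let $\pi(a,v)=\Pr(E,z=a,V=v)$. Then
$$\Big(\sum_v\pi(\phi(v),v)\Big)^2\le2^d\sum_{a,v}\pi(a,v)^2\le16d^2\sum_a\max_v\pi(a,v)\le16d^2p.$$

**Step 1: a random binary expansion.** Choose $z_0\in A$ uniformly and set $Y_0=z_0-b$. For $k=1,\dots,J$, choose $(z_{k,1},\dots,z_{k,w})$ uniformly among the tuples of $A^w$ for which
$$Y_k:=\tfrac12(Y_{k-1}+z_{k,1}+\dots+z_{k,w})$$
is integral. Then
$$Y_J+2^{-J}b=2^{-J}z_0+\sum_{k,l}2^{k-1-J}z_{k,l},\tag{4}$$
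and the coefficients on the right sum to $\omega$. We call the whole outcome a *block*. Its *atoms* are the $z_{k,l}$; the point $z_0$ is not an atom.

Any $w-1$ entries of an admissible tuple determine the remaining one. By richness, given the earlier choices, any $w-1$ entries take prescribed values with probability at most
$$d^22^d|A|^{-w}\le4d^2|A|^{-(w-1)}.\tag{5}$$
In particular, each atom $z$ satisfies $\Pr(z=a)\le16d^22^{-d}$.

**Claim.** *For each $k$, the class $[Y_k]$ is hidden from a constant and from each atom chosen in rounds $1,\dots,k$.*

*Proof of claim.* For $k=0$ the class is uniform on $|A|$ values. Let $k\ge1$, and let $U$ be a constant or an atom of an earlier round. By induction, $\mathrm{gs}([Y_{k-1}]\mid U)\le2^{-2\eta d}$ for some fixed $\eta>0$. By symmetry it suffices to show that $[Y_k]$ is hidden from the pair $(U,z_{k,w})$.

If $[Y_k]=\phi(U,z_{k,w})$, then
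$$Y_{k-1}+z_{k,1}+\dots+z_{k,w-1}\in\{2\phi(U,a)-a:a\in A\}\pmod4.\tag{6}$$
The set on the right depends only on $U$ and has at most $2^d$ elements. By (5), at the cost of a factor $4d^2$ we may treat $z_{k,1},\dots,z_{k,w-1}$ as uniform and independent of each other and of the past. Fix $U$, and also $z_{k,2}$ if $w=3$. By Lemma 3.4, (6) has probability at most $2^{-\gamma d}$ over $z_{k,1}$, unless $[Y_{k-1}]$ belongs to a certain list of at most $2^{\eta d}$ classes. By (F1), the guess succeeds with probability at most $4d^2(2^{-\gamma d}+2^{-\eta d})$. ◇

By the Claim and (F2), each atom is hidden from $[Y_J]$.

**Step 2: averaging blocks.** We now repeatedly average pairs of vectors of equal parity. This operation is borrowed from the lattice algorithm of Aggarwal et al. [1]. For $j=0,\dots,J$ we build a *sample of order $j$*. It is a random list of $2^j$ blocks, each distributed as in Step 1, such that:

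- (a) the average $Y$ of their vectors $Y_J$ is integral;
- (b) every atom is hidden from $[Y]$;
- (c) except with negligible probability, no $H_i$ contains atoms of two different blocks.

Step 1 gives order 0. Given a sample of order $j<J$, choose $T=2^{\gamma d}$, with $\gamma>0$ fixed, so that $\mathrm{gs}(z\mid[Y])\le T^{-4}$ for all its atoms. Call an outcome *heavy* if its residue $Y\bmod4$ has conditional probability at least $1/T$ given $[Y]$, and *light* otherwise. Its *label* $\ell$ consists of $[Y]$ and this one bit.

Draw a label, and then two conditionally independent samples with that label. Each of them has the original distribution. Their vectors $Y,Y'$ have equal parity, so the concatenated list has the integral average $Y^+=\frac12(Y+Y')$. This is (a).

For (b), let $z$ be an atom of, say, the first half. If the label is heavy, then given $[Y]$ each of $Y,Y'$ has at most $T$ possible residues modulo 4. So $[Y^+]$ lies in a list of at most $T^2$ classes determined by $[Y]$, and (F1) gives
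$$\Pr(\text{heavy},\ z=\phi([Y^+]))\le T^{-2}.$$
If the label is light, condition on the first half. The event $[Y^+]=\phi(z)$ then prescribes $Y'\bmod4$, so its conditional probability is at most $1/(T\Pr(\text{light}\mid[Y]))$. Averaging gives $\Pr(\text{light},\ [Y^+]=\phi(z))\le1/T$ for all $\phi$. By (F2),
$$\Pr(\text{light},\ z=\phi([Y^+]))\le4d\,T^{-1/2}.$$
This proves (b).

For (c), pairs of atoms within one half are covered by induction. Let $z,z'$ be atoms of different halves, and let $N(z')$ be the union of the sets $H_i$ containing $z'$. Then
$$\mathbb E|N(z')|\le16d^22^{-d}\sum_i|H_i|^2\le32d^{18}.$$
The two atoms are independent given $\ell$, and $\mathrm{gs}(z\mid\ell)\le2T^{-4}$. By Markov's inequality and (F1),
$$\Pr(z\in N(z'))\le32d^{18}/T+2T^{-3}.$$
The number of pairs is bounded in terms of $J$, so (c) follows.

Finally, take an outcome of order $J$ in which no $H_i$ contains atoms of two blocks, and average (4) over its $2^J$ blocks. The resulting weights are multiples of $4^{-J}$, and they satisfy the first two conditions. The points $z_0$ carry total weight $2^{-J}$, and the atoms of one block carry at most $w2^{-J}$. This gives the third condition. ∎

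## 4 Upper bound for $\sigma(n,\lfloor\theta2^n\rfloor)$

The *covering radius* of a convex body $K\subset\mathbb R^d$ with respect to a lattice $\Lambda$ is
$$\mu(K,\Lambda)=\min\{t\ge0:tK+\Lambda=\mathbb R^d\}.$$
We write $\mu(K)$ when $\Lambda=\mathbb Z^d$. If $t>\mu(K)$, every translate of $tK$ has an interior integer point. So for bounded $L$, the set $K$ in (2) has $\mu(K)\ge\alpha$. The next observation is standard; its second part is the argument of Guruswami, Micciancio and Regev [11].

**Remark 4.1.** *Let $\Lambda\subseteq\Lambda'$ be lattices. If a translate of $tK$ meets every coset of $\Lambda$ in $\Lambda'$, then $\mu(K,\Lambda)\le t+\mu(K,\Lambda')$. For $\Lambda'=2^{-J}\Lambda$, this gives $\mu(K,\Lambda)\le t/(1-2^{-J})$.*

*Proof.* Add $\mu(K,\Lambda')K$ to both sides of $\Lambda'\subseteq x+tK+\Lambda$. For the second part, use $\mu(K,2^{-J}\Lambda)=2^{-J}\mu(K,\Lambda)$. ∎

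Put $\tau_w=t_w/(1-2^{-J})$, so that $\tau_w\to w$ as $J\to\infty$. Proposition 3.1 and Remarks 3.2 and 4.1 yield the following.

**Corollary 4.2.** *Fix $w\in\{2,3\}$ and $J$, and let $d$ be large. If a $w$-rich set is scattered around a full-dimensional polytope $K\subset\mathbb R^d$ with at most $2^{d+1}$ facets, then $\mu(K)\le\tau_w$.*

**Proposition 4.3.** *Fix $\theta\in(\frac12,1)$ and $\epsilon>0$, and let $d$ be large. A lattice-free polytope $K\subset\mathbb R^d$ with at most $2^{d+1}$ facets and $\mu(K)\ge2+\epsilon$ lies in a lattice-free polyhedron with at most $\theta2^d$ facets.*

*Proof.* Fix $\theta'\in(\frac12,\theta)$, and $J$ with $\tau_2<2+\epsilon$. If the conclusion fails, Proposition 2.1 gives a set $A$ scattered around $K$ with $|A|\ge\theta'2^d$. Each parity class contains the sums of at least $2|A|-2^d\ge(2\theta'-1)2^d$ ordered pairs from $A$. So $A$ is 2-rich, contradicting Corollary 4.2. ∎

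*Proof of Theorem 1.2.* We may assume that $L$ is maximal. If it is unbounded, take $B=L$. Otherwise apply Proposition 4.3 to (2) with $\alpha=2+\epsilon$. ∎

## 5 Upper bound for $\sigma(n,2^{n-1}+1)$

We must now handle sets that meet slightly fewer than half of the parity classes.

**Lemma 5.1.** *Let $n$ be large, and let $A\subset\mathbb Z^n$ be parity-distinct with $|A|\ge0.45\cdot2^n$. If no coset of a sublattice of index 2 contains more than $(1-\frac1n)|A|$ points of $A$, then $A$ is 3-rich.*

*Proof.* For $u\in\mathbb F_2^n$, let $\hat A(u)$ be the mean of $(-1)^{u\cdot z}$ over $A$. By Parseval, $\sum_{u\ne0}\hat A(u)^2=2^n/|A|-1\le\frac{11}9$. If $|\hat A(u)|\le0.8$ for all $u\neq0$, Fourier inversion shows that each class receives at least a fraction $2^{-n}(1-0.8\cdot\frac{11}9)=2^{-n}/45$ of all triples.

Otherwise, a coset of some sublattice $\Lambda$ of index 2 contains at least $0.9|A|\ge0.405\cdot2^n$ points of $A$. Each parity class inside $\Lambda$ then receives at least $(2\cdot0.405-0.5)2^n=0.31\cdot2^n$ pairs. Both cosets of $\Lambda$ contain at least $|A|/n$ points of $A$. So every class receives at least $0.31\cdot2^n|A|/n$ triples, which suffices. ∎

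Let $\operatorname{wd}(K,u)=\max_Ku\cdot x-\min_Ku\cdot x$. The *lattice width* of $K$ is the minimum of this over nonzero $u\in\mathbb Z^n$. We need only a polynomial flatness theorem [6, Chapter VII]: a convex body in $\mathbb R^n$ that misses a lattice has width at most $n^{5/2}$ along some nonzero vector of the dual lattice. For a positive integer $q$, let $\Delta_q=\frac1q\mathbb Z^{n-1}\times\mathbb Z$.

**Lemma 5.2.** *Let $F=n^{5/2}$, $\epsilon>0$ and $q\ge8F^3/\epsilon$. If a convex body $K\subset\mathbb R^n$, $n\ge2$, has lattice width at least 1, then $\mu(K,\Delta_q)\le1+\epsilon$.*

*Proof.* Otherwise some translate $K'$ of $(1+\epsilon)K$ misses $\Delta_q$. The dual lattice is $\Delta_q^*=q\mathbb Z^{n-1}\times\mathbb Z\subseteq\mathbb Z^n$. So some primitive $u\in\Delta_q^*$ has $1+\epsilon\le\operatorname{wd}(K',u)\le F$.

Let $p^-$ and $p^+$ minimize and maximize $u\cdot x$ on $K'$. Choose an integer $j$ between $u\cdot p^-+\frac\epsilon2$ and $u\cdot p^+-\frac\epsilon2$, and let $H=\{x:u\cdot x=j\}$. Flatness inside $H$ gives $u'\in\Delta_q^*$, not parallel to $u$, with $\operatorname{wd}(K'\cap H,u')\le F$.

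Add a real multiple of $u$ to $u'$ to obtain $u''$ with $u''\cdot p^-=u''\cdot p^+$. The function $g(x)=u''\cdot(x-p^-)$ vanishes on $[p^-,p^+]$, so $|g|\le F$ on $K'\cap H$. For any $x\in K'$, the segment to $x$ from one of $p^\pm$ meets $H$ after at least a fraction $\epsilon/(2F)$ of its length. Hence $|g(x)|\le2F^2/\epsilon$, and $\operatorname{wd}(K',u'')\le4F^2/\epsilon$.

Thus $K'$ has width at most 1 along every vector of the parallelogram with vertices $\pm u/F$ and $\pm\epsilon u''/(4F^2)$. Normalize area so that $\mathbb Zu+\mathbb Zu'$ has determinant 1. The parallelogram then has area $\epsilon/(2F^3)\ge4/q$. All $2\times2$ minors of $(u,u')$ are divisible by $q$, so the lattice $\mathbb Z^n\cap\operatorname{span}(u,u')$ has determinant at most $1/q$. By Minkowski's theorem, the parallelogram contains a nonzero integer vector. Along this vector $K$ has width less than 1, a contradiction. ∎

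**Proposition 5.3.** *Fix $\epsilon>0$ and let $n$ be large. Let $K\subset\mathbb R^n$ be a lattice-free polytope with at most $2^n$ facets, lattice width at least 1, and $\mu(K)\ge3+\epsilon$. Then $K$ lies in a lattice-free polyhedron with at most $0.47\cdot2^n$ facets.*

*Proof.* Fix $J$ with $\tau_3<3+\epsilon$ and $\tau_2<2+\frac\epsilon2$. If the conclusion fails, Proposition 2.1 gives a set $A_0$ scattered around $K$ with $|A_0|\ge0.46\cdot2^n$.

Put $\Lambda_0=\mathbb Z^n$ and $e=\lceil\sqrt n\rceil$. For $k=0,\dots,e-1$, look for a sublattice $\Lambda_{k+1}$ of index 2 in $\Lambda_k$, one of whose cosets contains more than $(1-\frac1n)|A_k|$ points of $A_k$. If there is none, stop. Otherwise let $A_{k+1}$ be the set of these points, and translate everything by an integer vector so that $A_{k+1}\subseteq\Lambda_{k+1}$. For large $n$, all these sets have at least $0.45\cdot2^n$ points.

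Suppose the process stops at some $k<e$. As $2\Lambda_k\subseteq2\mathbb Z^n$, the set $A_k$ is parity-distinct in a basis of $\Lambda_k$. It is 3-rich in that basis by Lemma 5.1. Corollary 4.2 gives $\mu(K)\le\mu(K,\Lambda_k)\le\tau_3$, a contradiction.

So we reach $\Lambda_e$, which has index $2^e$ and meets more than $2^{n-2}$ parity classes of $\mathbb Z^n$. Its Smith normal form therefore has only one entry different from 1. After a unimodular change of coordinates, $\Lambda_e=\mathbb Z^{n-1}\times2^e\mathbb Z$. Deleting the last coordinate maps $A_e$ bijectively onto a parity-distinct subset of $\mathbb Z^{n-1}$ with at least $0.9\cdot2^{n-1}$ points. That subset is 2-rich.

Apply Proposition 3.1 to it with $d=n-1$, taking for $H_i$ the images of the points that violate the $i$th facet inequality of $K$. Put the resulting weights on $A_e$ itself. By Remark 3.2, one translate of $t_2K$ contains, for each $b\in\mathbb Z^{n-1}$, a point
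$$y^b\in(2^{-J}b+\mathbb Z^{n-1})\times2^{e-2J}\mathbb Z.$$
Let $q_i=2^{iJ}$. If $(i+2)J\le e$, the points $y^b/q_i$ represent all cosets of $\Delta_{q_i}$ in $\Delta_{q_{i+1}}$. So Remark 4.1 gives
$$\mu(K,\Delta_{q_i})\le t_2/q_i+\mu(K,\Delta_{q_{i+1}}).$$
Summing over these $i\ge0$ yields $\mu(K)\le\tau_2+\mu(K,\Delta_q)$ for some $q\ge2^{e-2J}$. For large $n$, Lemma 5.2 bounds the last term by $1+\frac\epsilon2$. Hence $\mu(K)<3+\epsilon$, a contradiction. ∎

When $K$ is thin, we separate a single layer of the lattice and add one further facet. This idea comes from [3], where thinness is obtained by shrinking $L$ by a multiple of the flatness constant.

*Proof of Theorem 1.1.* As before, we may assume that $L$ is a polytope with at most $2^n$ facets. Let $K$ be given by (2) with $\alpha=3+\epsilon$. By Proposition 5.3, we may assume that $K$ has lattice width less than 1, and after a unimodular transformation that $\operatorname{wd}(K,e_n)<1$.

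If no hyperplane $x_n=j$, $j\in\mathbb Z$, meets $\operatorname{int}K$, then $K$ lies in a lattice-free slab. Otherwise translate so that $H=\{x_n=0\}$ meets $\operatorname{int}K$. Then $|x_n|<1$ on $K$. The polytope $K_0=K\cap H$ has at most $2^n$ facets and is lattice-free in $H$. Its covering radius is taken in $H$.

**Case 1: $\mu(K_0)\ge2+\frac\epsilon2$.** By Proposition 4.3, $K_0$ lies in a lattice-free polyhedron of $H$ with at most $\frac342^{n-1}$ facets. By linear programming duality, each of its inequalities becomes valid for $K$ after a suitable multiple of $x_n$ is added. Together with $-1\le x_n\le1$, the new inequalities define the required polyhedron $B$.

**Case 2: $\mu(K_0)<2+\frac\epsilon2=\frac{\alpha+1}2$.** After a reflection, $f_n\ge0$. Put $p=(\alpha-1)f_n$. For $\frac{\alpha+1}2\le\lambda<\alpha$, the set $f+\lambda(K_0-f)$ lies in $\operatorname{int}L$, at height $-(\lambda-1)f_n$. Since $\lambda>\mu(K_0)$, this height is not an integer. So $p>0$, and $[\frac p2,p)$ contains no integer. This forces $p\le1$.

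Doignon's theorem [10] says that a finite family of convex sets in $\mathbb R^d$ with no common integer point has a subfamily of at most $2^d$ sets with none. Apply it in $H$ to the open facet halfspaces of $L$. We obtain a polyhedron $C\supseteq L$ with at most $2^{n-1}$ facets and no interior integer point in $H$.

We claim that $x_n\le\alpha-p$ on $C$. Suppose that $v\in C$ has $v_n>\alpha-p$. Then $C$ contains the pyramid with apex $v$ and base $f+\alpha(K_0-f)$, and this base lies at height $-p$. The section of the pyramid by $H$ is a homothetic copy of $K_0$ with ratio
$$\frac{\alpha v_n}{v_n+p}>\alpha-p\ge\alpha-1>\mu(K_0).$$
So an integer point of $H$ is interior to the pyramid, and hence to $C$. This contradiction proves the claim.

The polyhedron $C'=f+\frac1\alpha(C-f)$ therefore satisfies $K\subseteq C'\subseteq C\cap\{x_n\le1\}$. Thus $B=C'\cap\{x_n\ge-1\}$ is lattice-free, contains $K$, and has at most $2^{n-1}+1$ facets. ∎

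## 6 Lower bounds

Both proofs use the hiding-set argument of Kaibel and Weltge [12], in the following form. Let $B$ be a lattice-free polyhedron with $m$ facets. Among any $m+1$ integer points, two lie on or beyond the same facet hyperplane. The segment joining them then misses $\operatorname{int}B$.

*Proof of Theorem 1.3.* For $z\in\{0,1\}^n$, let $O_z$ be the set of integer points with $x_j\ge1$ when $z_j=1$, and $x_j\le0$ when $z_j=0$. These sets partition $\mathbb Z^n$.

Fix $v\in\mathbb Q^n$ with $v_1=\frac12$. Let $Z\subseteq\{0,1\}^n$ be such that each $z\in Z$ has a coordinate with $z_j=0>v_j$. For $z\in Z$, the numbers $(2z_j-1)(z_j-v_j)$ take both signs. So there is a vector $h^z$ with $h^z\cdot(z-v)=0$ and $(2z_j-1)h^z_j>0$ for all $j$. The function $h^z\cdot(x-v)$ is nonnegative on $O_z$ and negative on $[0,1]^n\setminus\{z\}$. Let
$$C=\{x:h^z\cdot(x-v)\le0\text{ for all }z\in Z\}.$$
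Let $D$ be a polyhedron whose interior contains $v$ and misses $O_z$ for all $z\notin Z$. Then $L=C\cap D$ is lattice-free. Since $C$ is a cone with apex $v$,
$$v+\tfrac1\alpha(L-v)=C\cap D_\alpha,\qquad\text{where }D_\alpha=v+\tfrac1\alpha(D-v).$$

Suppose that $X\subseteq\{0,1\}^n$ is such that every open segment between two points of $X$ meets $\operatorname{int}D_\alpha$. These open segments lie in $\operatorname{int}C$, so they meet the interior of $v+\frac1\alpha(L-v)$. This remains true when $v$ is replaced by a nearby rational $f\in\operatorname{int}L$. Hence $\sigma(n,m)\ge\alpha$ for all $m<|X|$. We apply this twice, with a small rational $t>0$.

(1) Let $1\le\alpha<3$, and take $v=(\frac12,-t,-t,\frac12,\dots,\frac12)$,
$$Z=\{z:z_1=z_2=0\}\cup\{z:z_1=1,\ z_3=0\},\qquad D=\{x:x_2-x_1\le1,\ x_1+x_3\le2\}.$$
A vertex outside $Z$ has $(z_1,z_2)=(0,1)$ or $(z_1,z_3)=(1,1)$, so $D$ is admissible. As $t\to0$, the right-hand sides defining $D_\alpha$ tend to $-\frac12+\frac3{2\alpha}>0$ and $\frac12+\frac3{2\alpha}>1$. For small $t$, the interior of $D_\alpha$ therefore contains $\{x:x_2\le x_1,\ x_1+x_3\le1\}$. This set contains $Z$ and the midpoint of $e_2$ and $e_1+e_3$. So we may take $X=Z\cup\{e_2,\,e_1+e_3\}$, which has $2^{n-1}+2$ points.

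(2) Let $1\le\alpha<2$, and take $v=(\frac12,-t,\dots,-t)$ and $D=\{x:\sum_{j\ge2}x_j\le n-1\}$. Let $Z$ consist of the vertices with $z_j=0$ for some $j\ge2$. For small $t$ we may take $X=\{z:\sum_{j\ge2}z_j<(n-1)/\alpha\}$. By the law of large numbers, $|X|/2^n\to1$. ∎

*Proof of Theorem 1.4.* Let $d=n-1$. Use coordinates $(u,h)$, where $h=x_n$ and $u_j=x_j-\frac h2$. Integer points have $u\in(\mathbb Z+\frac12)^d$ at height 1, and $u\in\mathbb Z^d$ at heights 0 and 2. Therefore
$$L=\Big\{(u,h):0\le h\le2,\ \|u\|_1\le\frac{d(dh+1)}{2(d+1)}\Big\}$$
is lattice-free. For a small rational $\delta>0$, put $f=(0,\delta)$, $\kappa=\frac{2-\delta}{2-2\delta}$ and $D=\kappa(d-1)$. Then $d-1<D<d-\frac12$. Let $\Gamma$ consist of

- the $2d$ *long* rays $(\pm De_j,2)-f$, on which $\psi_L=1$, and
- the $2^d$ *short* rays $(\delta\xi/2,0)$, $\xi\in\{\pm1\}^d$, on which $\psi_L\le(d+1)\delta$.

Put $S=(d-1)(3-\frac1d)$. Let $\bar s$ equal $1/S$ on the long rays and 1 on the short ones. We show that $\bar s$ satisfies the cut of every $B\in\mathcal L^n_{2^d+1}$ with $f\in\operatorname{int}B$.

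We may assume that $\psi_B<1$ on all short rays, that is, $\delta(\xi/2,1)\in\operatorname{int}B$ for all $\xi$. The function $g(u)=\psi_B((u,2)-f)$ is convex and nonnegative, and $g\ge1$ on $\mathbb Z^d$. We must show that
$$G:=\sum_j\big(g(De_j)+g(-De_j)\big)\ge S.$$
Two of the $2^d+2$ integer points $(0,0)$, $(0,2)$, $(\xi/2,1)$ span a segment that misses $\operatorname{int}B$. Neither is the origin, because the segments from the origin contain $f$ or a point $\delta(\xi/2,1)$.

For $\zeta\in\{0,\pm1\}^d$ with at least one zero entry, and $a\in\{1,\kappa\}$, we write $a\zeta$ as a convex combination of the points $\pm De_j$ as follows. Give weight $a/D\le\frac1{d-1}$ to $\zeta_jDe_j$ whenever $\zeta_j\ne0$. Spread the rest equally over the points $\pm De_j$ with $\zeta_j=0$. Each of these receives at most $\frac1{2(d-1)}$.

**Case 1: the points are $(\xi/2,1)$ and $(\xi'/2,1)$.** Let $\zeta=\frac12(\xi+\xi')$. Their midpoint is $f+\frac1{2\kappa}((\kappa\zeta,2)-f)$, so $g(\kappa\zeta)\ge2$. The combinations for $\kappa\zeta$ and $-\zeta$ together give each point $\pm De_j$ weight at most $\frac1{d-1}$. Hence $G/(d-1)\ge g(\kappa\zeta)+g(-\zeta)\ge3$.

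**Case 2: the points are $(\xi/2,1)$ and $(0,2)$.** For small $\delta$, their segment contains $f+\lambda((D\xi/d,2)-f)$, where $\frac1\lambda=1+\frac{d-1}{d(1-\delta)}$. So $g(D\xi/d)\ge2-\frac1d$. The point $D\xi/d$ is the average of the $d$ points $\xi_jDe_j$. Let $\zeta$ be $\xi$ with its first entry replaced by 0. The combination for $-\zeta$ gives weight $O(\delta)$ to $\pm De_1$, so the combined weights are again at most $\frac1{d-1}$. Hence $G/(d-1)\ge g(D\xi/d)+g(-\zeta)\ge3-\frac1d$.

Thus $\bar s$ belongs to the closure. The left-hand side of the cut of $L$ at $\bar s$ is at most $2d/S+2^d(d+1)\delta$. Letting $\delta\to0$ gives
$$\rho(n,2^{n-1}+1)\ge\frac S{2d}\ge\frac32-\frac2d.\qquad∎$$

## 7 Concluding remarks

The smallest number of facets that gives any finite approximation already gives one that is independent of the number of rows. For single cuts the optimal factor tends to 3. It tends to 2 for every fixed proportion $\theta\in(\frac12,1)$ of the $2^n$ possible facets.

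Our upper bounds are asymptotic, and they give no new numerical bound in small dimensions. We do not know whether $\sigma(n,2^{n-1}+1)=3$ for every $n\ge3$. Nor have we determined the closure factor: its limit points lie in $[1.5,3]$, and it remains open whether the bound 1.5 of [4] holds for every number of rows.

## References

[1] D. Aggarwal, D. Dadush, O. Regev and N. Stephens-Davidowitz, Solving the shortest vector problem in $2^n$ time using discrete Gaussian sampling, *Proceedings of STOC* (2015) 733–742.

[2] G. Averkov, A proof of Lovász's theorem on maximal lattice-free sets, *Beiträge zur Algebra und Geometrie* **54** (2013) 105–109.

[3] G. Averkov, A. Basu and J. Paat, Approximation of corner polyhedra with families of intersection cuts, *SIAM Journal on Optimization* **28** (2018) 904–929.

[4] Y. Awate, G. Cornuéjols, B. Guenin and L. Tunçel, On the relative strength of families of intersection cuts arising from pairs of tableau constraints in mixed integer programs, *Mathematical Programming* **150** (2015) 459–489.

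[5] E. Balas, Intersection cuts: a new type of cutting planes for integer programming, *Operations Research* **19** (1971) 19–39.

[6] A. Barvinok, *A Course in Convexity*, American Mathematical Society (2002).

[7] A. Basu, P. Bonami, G. Cornuéjols and F. Margot, On the relative strength of split, triangle and quadrilateral cuts, *Mathematical Programming* **126** (2011) 281–314.

[8] D. E. Bell, A theorem concerning the integer lattice, *Studies in Applied Mathematics* **56** (1977) 187–188.

[9] M. Conforti, G. Cornuéjols and G. Zambelli, Equivalence between intersection cuts and the corner polyhedron, *Operations Research Letters* **38** (2010) 153–155.

[10] J.-P. Doignon, Convexity in cristallographical lattices, *Journal of Geometry* **3** (1973) 71–85.

[11] V. Guruswami, D. Micciancio and O. Regev, The complexity of the covering radius problem, *Computational Complexity* **14** (2005) 90–121.

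[12] V. Kaibel and S. Weltge, Lower bounds on the sizes of integer programs without additional variables, *Mathematical Programming* **154** (2015) 407–425.

[13] L. Lovász, Geometry of numbers and integer programming, in *Mathematical Programming: Recent Developments and Applications*, Kluwer (1989) 177–210.

[14] M. Naszódi, Approximating a convex body by a polytope using the epsilon-net theorem, *Discrete & Computational Geometry* **61** (2019) 686–693.

[15] H. E. Scarf, An observation on the structure of production sets with indivisibilities, *Proceedings of the National Academy of Sciences* **74** (1977) 3637–3641.

[16] T. Tao and V. Vu, *Additive Combinatorics*, Cambridge University Press (2006).
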